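# Bayes Model Selection for Lattice Gibbs–Markov Random Fields Can Be NP-Hard at Fixed Positive Temperature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We construct a finite set of gray levels and a nonempty open set of translation-invariant nearest-neighbor potentials on $\mathbb Z^2$, with all interactions finite. For each of these potentials and each $\eta>0$, it is NP-hard to approximate the log-likelihood of an $n\times n$ image within $n^{1-\eta}$. The image is the only input. For two fixed one-parameter models, the Bayes choice and the BIC choice are NP-hard even when the evidence is overwhelming and the estimates are bounded. The results are worst-case over images, and the models are specially built, with a very large number of gray levels.

KEY WORDS AND PHRASES: BIC, Bayes factor, Gibbs random fields, intractable likelihood, NP-hardness, Markov chain Monte Carlo, renormalization.

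AMS CLASSIFICATION: primary – 62M40, 68Q17; secondary – 62F15, 82B20.

## 1 Introduction

Seymour and Ji (1996) studied how to choose a translation-invariant Markov random field (MRF) for a single texture image. Under a weak-interaction condition, they showed that a penalized likelihood (BIC) agrees asymptotically with the Bayes choice. They then substituted the Monte Carlo likelihood of Geyer and Thompson (1992) and showed that some run length $L_n$ suffices, without bounding it. Later work either avoids the likelihood (Csiszár and Talata, 2006) or approximates it (Friel, 2013; Stoehr, 2017). Its common premise is that the lattice likelihood is intractable.

Known hardness theorems do not establish this premise. Those for approximate counting take the graph as input (Sly, 2010), also in the planar case (Goldberg, Jerrum, and McQuillan, 2015; Guo and Zhang, 2026). Those for translation-invariant tilings and Hamiltonians concern zero temperature (Gottesman and Irani, 2013). In the statistical problem, the graph is a square and the interaction is fixed and finite. The data enter the partition function only through a one-dimensional boundary, and thermal noise breaks every local rule at a positive fraction of sites. Indeed, several lattice models have efficient low-temperature algorithms under suitable boundary conditions (Helmuth, Perkins, and Regts, 2020).

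We prove that the premise nevertheless holds, in the worst case over images, on an open set of potentials. The boundary contributes $O(n)$ to the log-likelihood, and we show that this contribution is NP-hard to find within $n^{1-\eta}$.

The construction is a hierarchy of tile sets, each simulating the next while correcting errors. That idea is due to Gács (2001), whose noisy automaton is the closest earlier construction, and was developed for tilings with independent errors by Durand, Romashchenko, and Shen (2012). A general Gibbs field presents a further difficulty. The free energy of small defects may depend on the simulated data, and this bias grows from level to level. We remove it by hiding the data from every small window, using secret sharing as in Ishai, Sahai, and Wagner (2003) and the private sum of Chaum (1988). Local indistinguishability plays a similar role for quantum systems in Bravyi, Hastings, and Michalakis (2010). The separate treatment of small and large defects is in the spirit of Brydges and Yau (1990).

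Section 2 states the problem and the theorems. Section 3 describes the tile sets and the renormalization step. Section 4 treats Monte Carlo methods, and Section 5 contains the proofs.

## 2 Set-up and Main Results

### 2.1 The Likelihood and the Selection Problem

Let $S$ be finite and let $\Lambda_n$ be an $n\times n$ square of pixels. A *potential* is a triple $\theta=(U_0,U_1,U_2)$, where $U_0:S\to\mathbb R$ and $U_1,U_2:S^2\to\mathbb R$. The two pair functions are not required to be symmetric or proportional. For an image $x\in S^{\Lambda_n}$ extended by boundary pixels $\xi$, put
$$\theta^TY(x,\xi)=\sum_{i\in\Lambda_n}U_0(x_i)+\sum_{j=1}^2\ \sum_{\{i,i+e_j\}\cap\Lambda_n\ne\emptyset}U_j(x_i,x_{i+e_j}),\qquad \mathcal Z(\xi,\theta)=\sum_x e^{\theta^TY(x,\xi)}.$$
As in Seymour and Ji (1996), let $\xi(x)$ be the boundary obtained by extending $x$ periodically. The likelihood is
$$\mathcal L(x,\theta)=e^{\theta^TY(x,\xi(x))}\big/\mathcal Z(\xi(x),\theta).\tag{2.1}$$

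A *model* is a linear subspace $\Theta$ of potentials with a prior $\pi$. The Bayes factor of two models is the ratio of their integrals $\int\mathcal L(x,\theta)\,d\pi(\theta)$. The BIC of a model is
$$\sup_{\theta\in\Theta}\log\mathcal L(x,\theta)-\tfrac12\dim\Theta\,\log|\Lambda_n|.$$
We reduce from 4-colorability of graphs, which is NP-complete.

### 2.2 Main Results

**Theorem 1** *There are a finite set $S$ and a nonempty open set $\mathcal O$ of potentials with the following property. For each $\eta\in(0,1)$, a polynomial-time algorithm turns any graph into integers $n$ and $R\ge n^{1-\eta}$ and images $x,x'\in S^{\Lambda_n}$ such that, for every $\theta\in\mathcal O$,*
$$\begin{aligned}|\log\mathcal L(x',\theta)-\log\mathcal L(x,\theta)|&\le R&&\text{if the graph is 4-colorable,}\\ \log\mathcal L(x',\theta)-\log\mathcal L(x,\theta)&\ge10R&&\text{otherwise.}\end{aligned}\tag{2.2}$$
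*Hence, for any fixed $\theta\in\mathcal O$, nonempty subset $\Theta\subset\mathcal O$, or prior $\pi$ on $\mathcal O$, it is NP-hard to approximate*
$$\log\mathcal L(x,\theta),\qquad\sup_{\Theta}\log\mathcal L(x,\cdot),\qquad\text{or}\qquad\log\int\mathcal L(x,\cdot)\,d\pi$$
*within $n^{1-\eta}$.*

The exponent is essentially the best possible. For fixed $\theta$, changing the boundary changes $\log\mathcal Z$ by $O(n)$. So one precomputed number for each $n$, together with $Y$, gives every log-likelihood within $O(n)$.

The next theorem concerns the decision itself. The bound on the maximum likelihood estimates (MLEs) excludes any zero-temperature effect.

**Theorem 2** *There are a finite set of gray levels, two one-dimensional models, and a bounded interval $I$ such that the following holds for each $\eta\in(0,1)$ and all positive continuous prior densities. Suppose a rule selects the model favored by the Bayes factor whenever both MLEs lie in $I$ and the log Bayes factor has absolute value at least $n^{1-\eta}$. Then 4-colorability can be decided in polynomial time with calls to that rule. The same holds with the difference of the BIC values in place of the log Bayes factor.*

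## 3 A Hierarchy That Survives Thermal Noise

### 3.1 The Tile Sets

A *tile* is a square with a color on each side. In a *tiling*, adjacent tiles agree on their common side. Put $a=10^4$ and $D_k=2^{\lfloor k/4\rfloor}$. An integer $N$ will be fixed in Lemma 1.

At level $k\ge0$, a *vector* is an element of $\mathbb F_2^{\mathbb Z_N^2}$, and a *matrix* is a $D_k\times D_k$ matrix over $\mathbb F_2$. We use these operations:

1. the constants $0$ and $\m 1$ (the all-ones vector), the identity, and addition;
2. eight linear maps of vectors: the coordinate shifts $P_1,P_2$; the all-ones map $J$; the map $(L\alpha)_u=\sum_{v<u}\alpha_v$, for a fixed ordering of $\mathbb Z_N^2$; and four *tables* $G_0,\dots,G_3$;
3. the entrywise product $\circ$, the matrix product, and multiplication of a vector or matrix by the $(0,0)$ coordinate of a vector.

The operations in item 3 are bilinear. An *elementary equation* sets a variable equal to the result of one operation, so it involves at most three variables.

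A level-$k$ color consists of an *address vector* and sixteen *tracks*, eight holding vectors and eight holding matrices. A *role* is a set of elementary equations among the 64 tracks of a square, possibly together with the *test equation*
$$(AV)\circ(BV)=C.\tag{3.1}$$
Here the *input* $(A,B,C)$ occupies three fixed tracks on the south side, and $V$ occupies one on the north side. The number of roles is an absolute constant, independent of $N$.

Given maps $\rho_0,\dots,\rho_3$ from $\mathbb Z_N^2$ to roles, define the tile set $T_k$ as follows. A tile has an address $u\in\mathbb Z_N^2$. Its west and south address vectors equal the unit vector $e_u$. Its east and north address vectors equal $e_{u+(1,0)}$ and $e_{u+(0,1)}$. Its tracks obey the role $\rho_{k\bmod4}(u)$.

A *block* is an $N\times N$ array of cells with addresses $(0,0),\dots,(N-1,N-1)$ in their natural positions. The cell at $(10a,0)$ is the *test cell*. Its role imposes (3.1) and sets all other tracks to zero. The cell above it sets all tracks except $V$ to zero. The cell below it, which lies in the next block, sets all tracks to zero. These three cells form a *test triple*.

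A tiled block is *complete* if its test input is zero. A *window* is a rectangle of cells, with sides at most $2a$, that contains all or none of each test triple.

A level-$(k+1)$ color is written along a side of a block as a *code* of $N$ level-$k$ colors. If $D_{k+1}=2D_k$, first split each of its matrices into four quarters. Write each vector and matrix as a sum of 17 *shares*. Place each share on a fixed track at two fixed positions of the side, its *ports*. All other tracks are zero, and the addresses are those of a block side. Ports will be at least $10a$ from one another, from the corners, and from the test column. Every color has the same number $\gamma_k$ of codes. In the *standard code*, all shares but the first are zero.

**Lemma 1** *One can choose an even $N\ge40a$, the roles, the tables, and the ports so that the following hold for every $k$.*

*(i) The sides of a complete block are codes. Four codes are the sides of exactly $\tau_k\ge1$ complete blocks if their colors form a tile of $T_{k+1}$, and of none otherwise.*

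*(ii) Let $\Delta$ be a union of blocks from a $2\times2$ array, and let $W$ be a window. Prescribe a level-$(k+1)$ color on each outer side of $\Delta$. On some of these sides, called frozen, prescribe the code too. Let $g$ be any function of the level-$k$ colors on the boundary of $\Delta\cap W$. Then the sum of $g$, over all codes on the unfrozen outer sides and all matching tilings of $\Delta\setminus W$, equals*
$$\kappa\cdot\#\{T_{k+1}\text{-tilings of }\Delta\text{ with the prescribed colors}\},$$
*where $\kappa$ does not depend on the colors of the unfrozen sides.*

Thus a small defect can neither alter the simulated tiles nor favor one of them.

### 3.2 Renormalization

Let $n$ be a power of $N$, let $\Lambda=[0,n]^2$, and put $\ell_k=N^k\le n$. The squares of the grid $\ell_k\mathbb Z^2$ are called *standard*. The exterior of $\Lambda$ is regarded as paved by standard squares. A level-$k$ boundary condition $\xi_k$ colors their sides on $\partial\Lambda$.

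A *brick* is a closed square of side $\ell_k$ in $\Lambda$, with integer corners, carrying a tile of $T_k$. It need not be standard, because a ring of defects may enclose a shifted copy of the hierarchy. A *packing* is a set of bricks with disjoint interiors that obeys one rule. If a brick shares a segment with another brick or with an exterior square, then they share a whole side and give it the same color.

The *holes* of a packing are the connected components of the closure of the uncovered part of $\Lambda$. Each side of a brick, and each standard side on $\partial\Lambda$, is either shared or lies wholly on one hole. In the second case it is *exposed*. A hole is always taken together with the colors of its sides. Its *size* $s(H)$ is the least number of squares of side $\ell_k$, with integer corners, that cover it.

Along any boundary curve of a hole runs a chain of bricks and exterior squares, in which consecutive members share a side. (At a corner, the diagonal square is covered, since otherwise it would belong to the hole.) Hence a hole determines the positions of the bricks that touch it. Also, a hole that misses $\partial\Lambda$ is at distance at least $\ell_k$ from it.

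A *weight system* gives each hole a complex weight $w(H)$. At distance more than $\ell_k$ from $\partial\Lambda$, it must agree with a translation-invariant function of holes in the plane, the *bulk weight*. Define
$$Z_k(w,\xi_k)=\sum_{\text{packings}}\ \prod_{\text{holes }H}w(H),\qquad b_k=(3/2)^k,\qquad\varepsilon_k=\varepsilon^{b_k}.$$
The system is *$\varepsilon$-small* if its weights, including the bulk weights, satisfy
$$|w(H)|\le\varepsilon_k^{\,a+s(H)}.\tag{3.2}$$

**Lemma 2** *There is $\bar\varepsilon>0$, independent of $k$ and $n$, with the following property. Let $\varepsilon\le\bar\varepsilon$ and $\ell_{k+1}\le n$. Suppose $\xi_k$ consists of codes of the colors of $\xi_{k+1}$, and $w$ is $\varepsilon$-small at level $k$. Then*
$$Z_k(w,\xi_k)=\exp\Big\{c+\sum_\Gamma\delta(\Gamma)\Big\}\,Z_{k+1}(w',\xi_{k+1}),\tag{3.3}$$
*where $w'$ is $\varepsilon$-small at level $k+1$. Here $\Gamma$ runs over the finite connected unions of standard level-$(k+1)$ squares that meet $\partial\Lambda$. Moreover:*

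*(a) $c$ depends only on $n$, $k$ and the bulk weight of $w$, and that bulk weight determines the bulk weight of $w'$;*

*(b) $|\delta(\Gamma)|\le\varepsilon^{|\Gamma|}$, where $|\Gamma|$ is the number of squares;*

*(c) $w'(H)$ and $\delta(\Gamma)$ are given by a translation-covariant rule that uses only the bulk weight, the weights of holes inside $H$ or $\Gamma$, and the part of $\partial\Lambda$ that this set meets, with its colors.*

## 4 Consequences for the Monte Carlo BIC

Under Dobrushin's uniqueness condition, which follows from the condition of Seymour and Ji, the Gibbs sampler mixes rapidly (Dyer, Goldberg, and Jerrum, 2008). Without such a condition, no choice of sampler gives a general guarantee.

**Corollary** *Assume NP $\ne$ RP, and let $\eta\in(0,1)$.*

*(i) No randomized polynomial-time rule meets the requirement of Theorem 2 with probability at least $2/3$ on each image.*

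*(ii) Let $\theta\in\mathcal O$ have rational weights $e^{U_j}$. No polynomial-time algorithm samples, for every $n$ and $\xi$, within total variation distance $n^{-\eta}$ of the Gibbs distribution on $\Lambda_n$ with boundary $\xi$.*

In particular, for the models of Theorem 2, no polynomial-time version of the Monte Carlo BIC is reliable on all images unless NP = RP. This does not conflict with almost sure consistency theorems, which concern images drawn from a candidate model. We do not know whether hardness occurs for such images, or for the standard Ising and Potts families.

## 5 Proofs

**Proof of Lemma 1.**

*Step 1: Equations for $T_{k+1}$.* Number the roles $0,1,2,\dots$. The table $G_j$ will send $e_u$ to $e_{(r,0)}$, where $r$ is the number of the role $\rho_j(u)$. For now the tables are only symbols.

A vector $\alpha$ is a unit vector exactly when
$$J\alpha=\mathbf 1,\qquad\alpha\circ L\alpha=0.$$
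Indeed, a second nonzero coordinate would violate the last equation. The relations among the four address vectors are linear equations involving $P_1$ and $P_2$. For each role $r$ and each of its equations $\Phi=0$, impose
$$(G_{(k+1)\bmod4}\,\alpha)_{(r,0)}\cdot\Phi=0,$$
where $\alpha$ is the west address vector. The required coordinate is brought to $(0,0)$ by $r$ shifts. Together these equations define $T_{k+1}$.

Introduce an auxiliary variable for each intermediate result. If $D_{k+1}=2D_k$, split all matrices into quarters. We obtain a system in level-$k$ variables, in which each equation says that a sum of constant, linear, and bilinear terms vanishes. Four colors have exactly one extension to a solution if they form a tile, and none otherwise. As a formal system, it depends only on $k\bmod4$. In particular, its size does not depend on $N$.

*Step 2: Hiding the values.* Replace every variable by a sum of 17 shares, and expand. Each equation becomes $\mu_1+\dots+\mu_p=0$, where $\mu_j$ is one operation applied to at most two shares. For this equation, introduce *pads* $r_{ij}=r_{ji}$, $i\ne j$, and impose instead
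$$\mu_j+\sum_{i\ne j}r_{ij}=0,\qquad j=1,\dots,p.\tag{5.1}$$
We are in characteristic 2 and the complete graph is connected. So (5.1) is solvable exactly when $\sum_j\mu_j=0$, and the number of solutions is then constant.

Give each $\mu_j$, and each partial sum in (5.1), its own variable. All equations are now elementary. Given the shares of the four colors, the number of solutions is a positive constant if the colors form a tile, and zero otherwise.

Fix a tile and the shares of some of its sides, and draw a solution uniformly. We claim that the joint law of any eight variables does not depend on the tile, among tiles compatible with the fixed shares.

Each variable is either a share or a function of the terms in one line of one system (5.1). So at most eight lines are involved. Given all shares, any values of the pads in those lines that satisfy those lines have the same number of completions. This is because the remaining lines again form systems of type (5.1) with total zero. Hence the conditional law of our eight variables depends on at most 16 shares. These shares are either fixed, or independent and uniform. The claim follows.

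*Step 3: Wiring.* Take a large rectangular grid graph, and divide its rows and columns into consecutive pairs. The ladder spanned by a pair is a *lane*. Assign distinct lanes as follows:

- one horizontal lane to each variable;
- two vertical lanes to each elementary equation;
- one horizontal and one vertical lane to each share of a color, used jointly by the four corresponding shares on the four sides.

The *network* of a variable is the union of its own lane, the lanes of the equations that involve it and, for a share of a side, the two further lanes just assigned. Every network is 2-connected. Each vertex lies in at most eight networks.

Dilate the grid by $10a$ and place it in a block, at least $20a$ from each side. For each share of a side, prolong the two rails of the appropriate lane to that side. Their ends are its ports, and the ports on opposite sides line up. Along each cell side crossed by a network, assign a track to its variable.

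The role of a cell outside the test triples equates all tracks that belong to the same variable and sets unused tracks to zero. Each elementary equation is imposed at one vertex in each of its two lanes.

The four layouts have bounded size. Choose an even $N$ that accommodates them and exceeds the number of roles. This defines $\rho_0,\dots,\rho_3$, and hence the tables. The definition is not circular, because the layouts used the tables only as symbols.

*Step 4: Verification.* Complete blocks correspond to solutions from Step 2, together with an arbitrary $V$ in the test triple. This proves (i).

For (ii), note that $W$ removes from the networks at most a neighborhood of one vertex, or a piece of one edge. The two ports of a share are joined outside the block, either through a neighboring block of $\Delta$ or by the requirement that the side be a code. So the networks, with their ports, are 2-connected. In a tiling of $\Delta\setminus W$, each variable therefore has a single value on all its surviving tracks. One of the two copies of each equation also survives.

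Hence the tiling extends to $\Delta$. The extension is unique, apart from a free $V$ when $W$ contains a test cell of $\Delta$. Up to a constant factor, we may thus sum $g$ over tilings of all of $\Delta$.

By (i), each $T_{k+1}$-tiling of $\Delta$ arises from the same number of these tilings. Under the uniform law on them, the variables of each block have the law considered in Step 2. The colors on the boundary of $\Delta\cap W$ are a fixed function of at most eight variables of one block. So the mean of $g$ is the same for every $T_{k+1}$-tiling compatible with the frozen codes. $\square$

**Proof of Lemma 2.** Write $\ell=\ell_k$ and $\ell'=\ell_{k+1}$. Distances are in the maximum norm. The letter $M$ denotes a quantity $e^{Cb_k}$, where $C$ may change but is independent of $k$, $n$ and $\varepsilon$. Taking $\bar\varepsilon$ small ensures that $M\varepsilon_k\le1$ at each use.

Since $D_k^2\le b_k$, the number of colors, $\tau_k$, $\gamma_k$ and $\ell'$ are all at most $M$. A half-open standard square contains the lower left corner of at most one brick of its level. Hence a region of level-$(k+1)$ size $s$ has at most $M^s$ packings, at either level.

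*Step 1: Passing to blocks.* The address of a brick determines the position of its block. The complete blocks of a level-$k$ packing therefore have disjoint interiors. If two of them share a segment, the addresses force them to share a side. The same holds for a block and an exterior square. By Lemma 1(i), the complete blocks form a level-$(k+1)$ packing $\omega$.

Fix $\omega$. A *filling* of one of its holes $H'$ consists of codes on the exposed brick sides and a matching level-$k$ packing of $H'$ with no complete block. On $\partial\Lambda$ the codes are fixed by $\xi_k$. Fillings of different holes are chosen independently.

The blocks themselves can be tiled in $\tau_k^{|\omega|}\gamma_k^{\,j}$ ways, where $j$ is the number of sides shared by two bricks of $\omega$. Here
$$|\omega|=\Big(n^2-\sum_{H'}\operatorname{area}(H')\Big)\Big/\ell'^2,\qquad 2j=4|\omega|-\frac{4n}{\ell'}+\sum_{H'}\big(\sigma_\partial(H')-\sigma(H')\big),\tag{5.2}$$
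where $\sigma_\partial$ counts the sides of a hole on $\partial\Lambda$ and $\sigma$ counts its other sides. Therefore, up to a factor depending only on $n$ and $k$,
$$Z_k=\sum_\omega\prod_{H'}v(H'),\qquad v(H')=u(H')\sum_{\text{fillings}}\ \prod_iw(H_i).\tag{5.3}$$
The $H_i$ are the holes of the filling. The factor $u(H')$ is purely geometric, and $0<u(H')\le M^{s(H')}$.

Take a brick of a filling, and explore its block by crossing shared sides. By the addresses, no side interior to the block lies on $\partial\Lambda$. So we either meet an exposed side or find the whole block tiled. In the latter case the test input is nonzero. The side carrying it is then exposed, since it matches neither a brick nor a code.

Thus every point of $H'$ is within $\ell'$ of some $H_i$. Walk around a spanning tree of the squares covering $H_i$, and keep every $N$th square. This shows that the $\ell'$-neighborhood of $H_i$ is covered by at most $100(1+s(H_i)/N)$ squares of side $\ell'$. Since $N\ge a=10^4$,
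$$\sum_i\big(a+s(H_i)\big)\ge100\,s(H').\tag{5.4}$$

Call a filling *light* if it has one hole, of size at most $a$. Call it *heavy* otherwise, and split $v=v_{\rm light}+v_{\rm heavy}$ accordingly. For a heavy filling, the left side of (5.4) also exceeds $2a$. Hence
$$|v_{\rm light}(H')|\le(M\varepsilon_k^{100})^{s(H')},\qquad|v_{\rm heavy}(H')|\le\varepsilon_k^{3a/2}(M\varepsilon_k^{25})^{s(H')}.\tag{5.5}$$

*Step 2: Light fillings do not depend on the simulated data.* Let $H$ be the hole of a light filling of $H'$. The chain along the outer boundary of $H$ has consistent addresses, and so defines one grid of blocks.

By the exploration in Step 1, each brick of the filling not enclosed by $H$ is joined to this chain within its own block. That block therefore belongs to the grid and touches $H$. Conversely, explore from the chain within a block that overlaps $H'$. As there is no other hole in $H'$, every cell of that block outside the outer boundary of $H$ is a brick with the correct address. It follows that $H'$ is a union $\Delta$ of blocks from a $2\times2$ array. The shape $\Delta$ determines the grid.

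Group the light fillings of $\Delta$ by the smallest window $W$ containing $H$. Whether each block is incomplete is decided inside $W$. Summing over the contents of $\Delta\cap W$ gives a function $g$ of its boundary colors. Lemma 1(ii), with the sides on $\partial\Lambda$ frozen, now yields
$$v_{\rm light}(\Delta)=\kappa(\Delta)\cdot\#\{T_{k+1}\text{-tilings of }\Delta\text{ with the given colors}\}.$$
The number $\kappa(\Delta)$ does not depend on colors off $\partial\Lambda$. If no choice of those colors admits a tiling, put $\kappa(\Delta)=0$. By (5.5), $|\kappa(\Delta)|\le(M\varepsilon_k^{100})^{|\Delta|}$. For holes that miss $\partial\Lambda$, $\kappa$ equals a translation-invariant function $\kappa_\infty$ determined by the bulk weight.

Expand the product in (5.3), and fill each light hole with a $T_{k+1}$-tiling. The sum becomes
$$\sum_\omega\Xi(\omega)\prod_{H'}v_{\rm heavy}(H'),\qquad\Xi(\omega)=\sum_{\{\Delta_i\}}\prod_i\kappa(\Delta_i).\tag{5.6}$$
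Here the $\Delta_i$ are pairwise disjoint closed sets, made of bricks of $\omega$ that touch no hole.

*Step 3: Summing the light holes.* We use the cluster expansion of Kotecký and Preiss (1986) in the following form. Let the polymers be the connected unions of at most four squares of a grid, two being compatible when disjoint. Suppose their complex activities satisfy $|\kappa(\Delta)|\le t^{|\Delta|}$, with $t$ below an absolute constant. Then the partition function on any finite set of squares is $\exp\sum_\Gamma\psi(\Gamma)$, summed over connected unions of those squares. Each $\psi(\Gamma)$ depends only on the activities inside $\Gamma$, and $|\psi(\Gamma)|\le(Ct)^{|\Gamma|}$ with $C$ absolute.

Bricks of different grids do not touch, so this applies to $\Xi(\omega)$. Let $\psi$ and $\psi_\infty$ correspond to $\kappa$ and $\kappa_\infty$. Both are bounded by $\varepsilon_k^{90|\Gamma|}$. Set $\psi(\Gamma)=0$ if $\Gamma\not\subset\Lambda$.

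Now let $\Gamma$ be any finite connected union of squares of a single grid of mesh $\ell'$ in the plane. Let $\nu(\Gamma,\omega)$ count its squares that are bricks of $\omega$, and let $\nu(\Gamma)$ count its squares that lie in $\Lambda$. Define
$$\delta(\Gamma)=\begin{cases}\psi(\Gamma)-\psi_\infty(\Gamma)\,\nu(\Gamma)/|\Gamma|,&\Gamma\text{ standard},\\0,&\text{otherwise},\end{cases}\qquad\phi(\Gamma,\omega)=\psi_\infty(\Gamma)\frac{\nu(\Gamma,\omega)}{|\Gamma|}+\delta(\Gamma).$$
Then $\delta(\Gamma)=0$ unless $\Gamma$ meets $\partial\Lambda$, and (b) holds.

Suppose $\Gamma$ touches no hole. If it contains a brick, or is standard and meets $\partial\Lambda$, then by connectedness all its squares are bricks or exterior squares. In that case $\phi=\psi$. In every other case $\phi=0$. Thus $\log\Xi(\omega)$ is the sum of $\phi$ over those $\Gamma$ that touch no hole.

The sum of $\phi$ over all $\Gamma$ is $f|\omega|+\sum\delta(\Gamma)$, where $f$ is the sum of $\psi_\infty(\Gamma)/|\Gamma|$ over the sets containing a given square. By translation invariance, $f$ is the same for every grid. Hence
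$$\log\Xi(\omega)=f|\omega|+\sum_\Gamma\delta(\Gamma)-\sum_{\Gamma\text{ touches a hole}}\phi(\Gamma,\omega).\tag{5.7}$$
By (5.2), $e^{f|\omega|}$ is a constant times one factor for each hole $H'$, of modulus at most $e^{s(H')}$. Absorb these factors into $v_{\rm heavy}$, and put the constants into $c$.

*Step 4: The new weights.* Expand the remaining factor as an absolutely convergent sum,
$$\exp\Big\{-\sum_{\Gamma\text{ touches a hole}}\phi(\Gamma,\omega)\Big\}=\sum_{\mathcal F}\ \prod_{\Gamma\in\mathcal F}\big(e^{-\phi(\Gamma,\omega)}-1\big),$$
over finite families $\mathcal F$ of sets that touch holes. Let $\hat\Gamma$ be the nearest-point projection of $\Gamma$ onto $\Lambda$. It is connected. Remove from $\omega$ every brick that meets $\hat\Gamma$ for some $\Gamma\in\mathcal F$.

Each hole $H$ of the new packing contains at least one old hole, and each $\hat\Gamma$ lies in one new hole. Given the new packing, the removed bricks and the members of $\mathcal F$ are chosen independently in its different holes. All factors attached to $H$ depend only on the choices in $H$. Define $w'(H)$ to be the sum, over these choices, of the product of those factors. This gives (3.3), and (a) and (c) hold by construction.

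It remains to check (3.2). If $H'_i$ are the old holes in $H$, and $\Gamma$ runs over the members of $\mathcal F$ attached to $H$, then
$$s(H)\le\sum_is(H'_i)+9\sum_\Gamma|\Gamma|.$$
Also $|e^{-\phi}-1|\le\varepsilon_k^{80|\Gamma|}$. By (5.5), each term of $w'(H)$ has modulus at most
$$\varepsilon_k^{3a/2+5s(H)}\prod_\Gamma\varepsilon_k^{|\Gamma|}.$$
There are at most $M^{s(H)}$ choices of bricks. At most $Ms(H)C^i$ sets $\Gamma$ of $i$ squares touch $H$, so the last product sums over families to at most $e^{s(H)}$. Therefore
$$|w'(H)|\le\varepsilon_k^{3a/2+3s(H)}\le\varepsilon_{k+1}^{\,a+s(H)}.\qquad\square$$

**Proof of Theorem 1.** Fix a sufficiently small $\varepsilon$ with $\varepsilon^{1/3}\le\bar\varepsilon$. It depends on neither $\eta$ nor the graph.

*Step 1: The potentials.* Let $S$ be the set of all quadruples of level-0 colors. Let $\chi_0$ be the indicator of $T_0$. Let $\chi_1$ and $\chi_2$ indicate that horizontally and vertically adjacent pixels agree on their common side. Put
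$$\mathcal O=\{\theta:\ \|e^{U_j}-\chi_j\|_\infty<\varepsilon_*,\ j=0,1,2\}.$$
This set is open and nonempty.

In $\mathcal Z(\xi,\theta)$, write each factor as $\chi_j$ plus a remainder, and expand. Mark every pixel of $\Lambda_n$ involved in a remainder. The unmarked pixels form a level-0 packing. Summing over the contents of its holes gives $\mathcal Z=Z_0(w,\xi_0)$, where $\xi_0$ lists the inward-facing colors of $\xi$.

Each pixel is involved in five factors, and each remainder marks at most two pixels. Hence, for small $\varepsilon_*$,
$$|w(H)|\le\big(32|S|\sqrt{\varepsilon_*}\big)^{s(H)}\le\varepsilon^{a+s(H)}.$$
The weight depends only on $H$ and the adjacent boundary pixels, and does so covariantly under translations.

*Step 2: The two images.* Give each vertex $u$ of the graph two bits $y_u,z_u$, and add one bit $v_0$. The graph is 4-colorable exactly when the system
$$v_0v_0=1,\qquad(v_0+y_u+y_{u'})(v_0+z_u+z_{u'})=0\quad\text{for all edges }uu'$$
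is solvable over $\mathbb F_2$. Take the least $K\ge1$ for which $D=D_K$ is at least the number of unknowns and the number of equations.

Put the linear forms into the rows of $A$ and $B$, and the right sides into the first column of $C$, with zeros elsewhere. Then (3.1) is solvable exactly when the graph is 4-colorable. With $0$ in place of $C$, it is always solvable.

Set
$$K'=\lceil(K+1)/\eta\rceil+1,\qquad n=N^{K'},\qquad m=n/N^{K+1}.$$
Then $n$ is polynomial in the size of the graph, and $m\ge n^{1-\eta}$ is even.

Take the tile of $T_{K'}$ with address $(0,0)$ and zero tracks. Encode its four colors down to level $K$ by standard codes, obtaining $\xi_K^0$. The south side of $\Lambda$ now has $m$ test sides. Define $\xi_K$ by placing $(A,B,0)$ on each of them, and $\xi'_K$ by placing $(A,B,C)$.

Encode both boundary conditions down to level 0 by standard codes, with one exception. Group the test sides into consecutive pairs. For the third input matrix, choose the first two shares at level $K-1$ as follows.

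| | first side of a pair | second side of a pair |
|---|---|---|
| $\xi$ | $(0,0)$ | $(C,C)$ |
| $\xi'$ | $(C,0)$ | $(0,C)$ |

Thus $\xi'$ arises from $\xi$ by exchanging certain pairs of segments of length $\ell_{K-1}$, namely the ports of the first share. Two exchanged segments differ in position by $\ell_{K+1}$. They have identical surroundings for a distance $\ell_{K-1}$ on each side.

Build $x$ as follows. Give each edge pixel, on its outward-facing side, the boundary color required at the opposite edge. Set its other colors to zero. Make the next ring of pixels constant, and fill the rest arbitrarily. Build $x'$ from $\xi'$ in the same way, with the same interior. Periodic extension then produces the required boundary colors.

The images differ only by the exchanges in their top rows. The second row and the bottom row look the same at exchanged positions. So the images have the same statistic $Y$, and
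$$\log\mathcal L(x',\theta)-\log\mathcal L(x,\theta)=\log\mathcal Z(\xi(x),\theta)-\log\mathcal Z(\xi(x'),\theta).\tag{5.8}$$

*Step 3: The levels below $K$.* Apply Lemma 2 for $k=0,\dots,K-1$ to both partition functions. The constants $c$ agree. By (c) and induction, $\delta(\Gamma)$ depends covariantly on the boundary pixels along $\Gamma$ only.

Suppose $|\Gamma|\ell_{k+1}<\ell_{K-1}$. If $\Gamma$ misses the exchanged segments, it contributes equally to both sides. Otherwise it meets exactly one of them. Its contribution for $x$ then equals the contribution for $x'$ of its translate to the partner segment. So all these terms cancel.

By (b), with $j=K-k$, the remaining terms total at most
$$C_1m\sum_{j\ge1}N^j(C_1\varepsilon)^{\max(1,N^{j-2})}\le m,$$
where $C_1$ is a constant. Hence (5.8) is within $m$ of $\log|Z_K|-\log|Z'_K|$. Here $Z_K$ and $Z'_K$ are the two level-$K$ sums, and they have the same bulk weight.

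*Step 4: The tests.* Consider either sum. Let $\nu$ be the number of solutions $V$ of (3.1) for its input. A *test brick* is a brick standing on one of the $m$ test sides. Let $m(H)$ count the test sides exposed to a hole $H$.

From each packing, remove the test bricks that touch a hole. For a resulting hole $H$, let $\tilde w(H)$ be the sum of the products of the old weights over all ways in which $H$ arises. Put $\tilde w(H)=0$ if $H$ touches a test brick. Weights at distance more than $\ell_K$ from $\partial\Lambda$ are unchanged.

A hole of size $s$ touches at most $s$ test positions. So $m(H)\le s(H)$, and the old holes in $H$ have total size at least $s(H)/2$. With $M=e^{C_2b_K}$ for a constant $C_2$, this gives
$$|\tilde w(H)|\le M^{s(H)}\varepsilon_K^{\,a+s(H)/2}.$$

Each remaining test brick shares its north side with another brick. Summing over its $V$ gives the factor $\nu$, whereas zero input would give $2^{D^2}$. Our sum therefore equals $p(\nu2^{-D^2})$, where
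$$p(\lambda)=\sum_{\text{packings with boundary }\xi^0_K}\lambda^{\,m-\sum_Hm(H)}\prod_H\tilde w(H)$$
is a polynomial.

Let $\lambda_0=\varepsilon_K^{1/10}$, so that $\lambda_0\le2^{-D^2}$. For complex $\lambda$ with $|\lambda|\ge\lambda_0$, the weights $\lambda^{-m(H)}\tilde w(H)$ are $\varepsilon^{1/3}$-small. Apply Lemma 2 to them for $k=K,\dots,K'-1$. The boundary terms total at most $m$. At level $K'$ there are just two packings, a single brick and a single hole, so the final sum is within $1/2$ of 1. Hence
$$\big|\log|p(\lambda)|-m\log|\lambda|-c'\big|\le2m\qquad(|\lambda|\ge\lambda_0).\tag{5.9}$$
By (a), $c'$ is the same for both images and all $\lambda$.

If $\nu\ge1$, then (5.9) applies at $\lambda=\nu2^{-D^2}$ and gives
$$-m(D^2+2)\le\log|p(\nu2^{-D^2})|-c'\le2m.$$
If $\nu=0$, the maximum principle on $|\lambda|\le\lambda_0$ gives
$$\log|p(0)|-c'\le2m-\tfrac1{10}\,mb_K|\log\varepsilon|.$$

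For $x$ we always have $\nu\ge1$. For $x'$ we have $\nu\ge1$ exactly when the graph is 4-colorable. Since $D^2\le b_K$, the difference (5.8) has absolute value at most $6mb_K$ in the colorable case. Otherwise it is at least $mb_K(|\log\varepsilon|/10-6)$. For $|\log\varepsilon|\ge760$, this is (2.2) with $R=\lceil6mb_K\rceil$.

The bounds are uniform on $\mathcal O$, so they pass to suprema and to integrals. $\square$

**Proof of Theorem 2.** Use the gray levels $S\times S'$, where $|S'|=|S|^4$. Model 1 acts on the first coordinate by $U_j=-\beta(1-\chi_j)$, $\beta\in\mathbb R$. This potential lies in $\mathcal O$ for $\beta>\beta_0=|\log\varepsilon_*|$. Model 2 is an external field on one fixed symbol of $S'$.

For an image $(x,y)$, let $F_1(x)$ and $F_2(y)$ be the logarithms of the integrated likelihood ratios of the two models against $\theta=0$. For BIC, use the maximized ratios instead. In either case the criterion is $F_1-F_2$. By padding the graph, we may assume that $n$ is large.

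*Step 1: Locating the parameter.* Let $E$ count the indicators $\chi_j$ that vanish. Then
$$\frac{d}{d\beta}\log\mathcal L=\mathbb E_\beta E-E(x).$$
At $\beta=\beta_0+1$, each pixel lies outside $T_0$ with probability at least $c=e^{-5(\beta_0+1)}/|S|$. Since $\mathbb E_\beta E$ decreases in $\beta$, it is at least $cn^2$ for all $\beta\le\beta_0+1$.

Lemma 1(i) provides arbitrarily large square $T_0$-tilings. Fill the arbitrary part of $x$ and $x'$ with copies of one fixed large tiling, separated by lines of a symbol outside $T_0$. Then, for a constant $c''>0$,
$$c''n^2\le E(x)=E(x')\le cn^2/2.$$
So the log-likelihood has slope at least $cn^2/2$ up to $\beta_0+1$. The MLE therefore exceeds $\beta_0$, and the range $\beta\le\beta_0$ supplies a vanishing share of the integrated likelihood. Thus (2.2) holds for $F_1(x')-F_1(x)$ up to $o(1)$.

Under either boundary, some configuration has $E=O(n)$. Hence $\log\mathcal L\le-\beta c''n^2/2$ for $\beta>0$. Comparison with $\beta=0$ bounds the MLE by a constant.

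*Step 2: Reading $F_1$ from the decisions.* We have $-O(\log n)\le F_1\le n^2\log|S|$. The lower bound comes from the range $|\beta|\le n^{-2}$.

For $n^2/|S'|\le t\le n^2/2$, let $y_t$ contain the fixed symbol exactly $t$ times. The MLE in model 2 is then bounded, and
$$F_2(y_t)=n^2h(t/n^2)+O(\log n).$$
Here $h(u)$ is the relative entropy of Bernoulli$(u)$ with respect to Bernoulli$(1/|S'|)$. On this range, $h$ has bounded slope and rises from $0$ to at least $2\log|S|-\log2$.

Apply the rule to $(x,y_t)$ for increasing $t$. It must choose model 2 at the last value. At the first $t$ where it does so,
$$|F_1(x)-n^2h(t/n^2)|\le n^{1-\eta}+O(\log n)\le2R.$$
Do the same for $x'$. This determines $F_1(x')-F_1(x)$ within $4R$, which separates the two cases of (2.2). $\square$

**Proof of the Corollary.** Recall that NP $\subset$ BPP implies NP = RP. Part (i) follows from Theorem 2 by repeating each call and taking a majority.

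For (ii), apply Theorem 1 with $\eta/2$. Pass from $\xi(x)$ to $\xi(x')$ by at most $n$ changes of a single pixel. Each ratio of successive partition functions is the Gibbs expectation of a known function lying between two positive constants. From $n^2$ independent runs of the sampler, we estimate its logarithm within $O(n^{-\eta})$. By Hoeffding's inequality, all these estimates succeed together with probability tending to one. This gives (5.8) within $O(n^{1-\eta})=o(R)$, and so decides 4-colorability. $\square$
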